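# The Random-Bit Cost of Gibbs Sampling by Annealing, Approximate and Exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how many coin flips are needed to sample a distribution that simulated annealing reaches through rapidly mixing Markov chains. Suppose every stage of the annealing has all but an inverse-polynomial fraction of its mass on $2^h$ states. Then $h+O(\log(n/\varepsilon))$ flips on average suffice, in polynomial time, to sample within total variation $\varepsilon$ and to estimate the partition function $Z$. Here $n$ is the size of the instance. If the algorithm is given $h$ and an upper bound $U$ on $Z$ that is correct within a polynomial factor, then $(2-Z/U)\,h+O(\log n)$ flips on average suffice to sample *exactly*. For algorithms that access the weights through polynomially many queries, we prove that the factor $2-Z/U$ is optimal and that $h$ cannot be replaced by the Shannon entropy. Applications include weighted matroid bases, the monomer–dimer model with activities at most 1, and exactly uniform random primes.

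---

A Monte-Carlo simulation consumes far more randomness than its result contains. Every step of a Markov chain draws fresh bits, and mixing consists in forgetting almost all of them. We ask whether this waste is necessary, or whether a Gibbs distribution can be sampled about as economically as a die can be rolled.

**Explicit distributions.** Knuth and Yao [14] showed that a distribution of entropy $H$ can be sampled with fewer than $H+2$ flips on average. Lumbroso [16], motivated by simulations in physics, implemented their optimum for the uniform law on $\{0,\dots,N-1\}$. His Fast Dice Roller doubles a uniform variable with each flip, and recycles the variable when it is rejected. He also observed that unranking carries this optimality over to many combinatorial classes.

Draper and Saad [3] extended recycling to sequences of explicit conditional distributions. All these methods compute the probabilities they simulate. For a Gibbs distribution these probabilities are typically #P-hard to compute.

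**Markov chains.** The generator of Nisan and Zuckerman [20] approximately simulates a polynomial-time chain on $\nu$-bit states with $O(\nu)$ flips. The constant grows with the exponent of the running time. Raz and Reingold [21], whose aim is closest to ours, recycle the randomness held in the state, given estimates of the state probabilities. For the uniform law on an expander with $N$ vertices, the walks of Jeronimo, Mittal, Roy and Wigderson [11] mix with $(1+o(1))\log_2N$ flips.

These samplers are all approximate. Göbel, Liu, Manurangsi and Pappik [5], extending Jerrum, Valiant and Vazirani [13], turn any rapidly mixing chain into an exact sampler, which uses polynomially many flips.

**Our contribution.** We consider annealing schedules with an inverse-polynomial spectral gap at every stage. The *width* $h$ of a schedule is the logarithm of the size of its largest typical set.

1. An approximate sample and an estimate of $Z$ together cost $h$ flips plus a logarithmic toll. No normalizing constant has to be known, and neither does $h$ (Theorem 1).
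2. Given $h$ and a bound $Z\le U\le nZ$, an exact sample costs $(2-Z/U)h$ flips plus a logarithmic toll (Theorem 2). In particular, rejection from $\{0,1\}^\nu$ with acceptance probability $p\ge\nu^{-O(1)}$ can be done exactly for the price of about $2-p$ trials instead of $1/p$.
3. In the query model, approximate sampling must pay for a typical set, which can cost $\Omega(\sqrt\nu)$ flips more than the entropy (Theorem 3). The factor $2-Z/U$ for exact sampling is sharp (Theorem 4).

The main idea is to carry out annealing as a deterministic, efficiently invertible injection, so that no randomness is lost between stages. Invertibility then lets us correct the remaining error exactly.

Logarithms are in base 2, and $[D]=\{0,\dots,D-1\}$.

## 1 Annealing as an injection

### 1.1 Schedules

Fix a size $n\ge2$. The *states* are the strings of $\{0,1\}^\nu$, with $\nu\le n$. The *moves* are $n$ involutions $\sigma_1,\dots,\sigma_n$ of the states. A *weight* $w$ gives each state a nonnegative rational with numerator and denominator at most $2^n$. We write $|w|=\sum_xw(x)$.

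A weight $u$ *mixes* if, for every real function $f$,

$$\min_{\kappa}\sum_xu(x)(f(x)-\kappa)^2\le n\sum_{a,x}\min\big(u(x),u(\sigma_ax)\big)\big(f(x)-f(\sigma_ax)\big)^2.\tag{1}$$

This holds whenever some chain $P$ that uses these moves is reversible for $u$ and has spectral gap at least $1/n$. Indeed, $u(x)P(x,y)\le\min(u(x),u(y))$.

**Definition.** A *schedule of size $n$* consists of weights $w_0,\dots,w_m$, with $1\le m\le n$ and $Z_i=|w_i|$, and of mixing weights $u_1,\dots,u_m$, called *envelopes*, such that

$$u_i\ge w_{i-1},\qquad u_i\ge w_i,\qquad |u_i|\le n\min(Z_{i-1},Z_i).$$

The weight $w_0$ is positive at exactly one state $x_0$, which is given. The *target* is $\pi=w/Z$, where $w=w_m$ and $Z=Z_m$.

Let $N_\delta(u)$ be the least number of states carrying a fraction at least $1-\delta$ of $|u|$. The *width* of the schedule is $h_\delta=\max_i\log N_\delta(u_i)$.

In ordinary annealing, $u_i$ is a constant multiple of $w_i$. A rejection step has $u_i=w_{i-1}$. Any polynomial bounds can be accommodated by enlarging $n$. Moves and weights are accessed through oracles.

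**Theorem 1.** *There are an absolute constant $C$ and an algorithm with the following properties. Given a schedule of size $n$ and $0<\varepsilon\le1/2$, it runs in time polynomial in $n/\varepsilon$. It returns a state whose law is within total variation $\varepsilon$ of $\pi$, and a number that equals $(1\pm\varepsilon)Z$ with probability at least $1-\varepsilon$. Its expected number of flips is at most*

$$h_\delta+O(\log(n/\varepsilon)),\qquad \delta=(\varepsilon/n)^C.$$

We describe the main procedure now, and prove the theorem in Section 2.

### 1.2 Cells

We first make the distribution uniform by cutting each weight into equal pieces. This is the usual auxiliary-variable construction, which Neal [18] also uses to view Markov chains as permutations. The *cells* of $w$ at scale $c>0$ form the set

$$V(w,c)=\{(x,j):0\le j<\lfloor w(x)/c\rfloor\}.$$

Their number satisfies

$$|w|-\sum_x\min(w(x),c)\ \le\ c\,|V(w,c)|\ \le\ |w|.\tag{2}$$

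States lighter than $c$ disappear, and this can destroy mixing. We repair it with moves that exist only in the analysis.

Let $u$ mix and let $W=V(u,b)$ be nonempty. Suppose that $s(x)=\lfloor u(x)/b\rfloor\le2^\ell$ for all $x$, where $\ell\ge n$. The *base cells* are those of the form $(x,0)$, and $E$ denotes their set. The *generators* are the following permutations of $W$.

- *Horizontal*, one for each move: $(x,j)\mapsto(\sigma_ax,j)$ if this is a cell. Otherwise $(x,j)$ is fixed.
- *Vertical*, for $0\le t\le\ell$: $(x,j)\mapsto(x,\,j+2^t\bmod s(x))$.
- *Fictitious*, for $0\le t\le\ell$: identify $E$ arbitrarily with the integers modulo $|E|$, and add $2^t$. All other cells are fixed.

Put $\mathcal E(f)=\sum_g\sum_{v\in W}(f(gv)-f(v))^2$, where $g$ runs over the generators.

**Lemma 1.** *For every $f:W\to\mathbb R$, we have $\min_\kappa\sum_v(f(v)-\kappa)^2\le26n^2\,\mathcal E(f)$.*

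*Proof.* On the integers modulo $s\le2^\ell$,

$$\sum_j(f(j)-\operatorname{mean}f)^2\le\sum_{t=0}^{\ell}\sum_j(f(j+2^t)-f(j))^2.\tag{3}$$

This follows from Fourier expansion: repeated doubling brings every nonzero frequency to distance at least $1/4$ from the integers.

Write $\mathcal E=\mathcal E(f)$. Let $f_0$ be the mean of $f$ on $E$. Let $\bar f(x)$ be its mean on the cells of $x$, with $\bar f(x)=f_0$ if there are none. Applying (3) to the cells of each state, and to $E$, gives

$$I:=\sum_{(x,j)}(f(x,j)-\bar f(x))^2\le\mathcal E,\qquad J:=\sum_x(\bar f(x)-f_0)^2\le2I+2\mathcal E\le4\mathcal E.$$

Now $\min(u(x),u(\sigma_ax))\le b\,(\min(s(x),s(\sigma_ax))+1)$. For each $j<\min(s(x),s(\sigma_ax))$, compare $\bar f(x)$ with $\bar f(\sigma_ax)$ through $f(x,j)$ and $f(\sigma_ax,j)$. For the additional $1$, compare them through $f_0$. The sum on the right of (1), evaluated at $\bar f$, is then at most

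$$b\,\big(3(\mathcal E+2nI)+4nJ\big)\le25nb\,\mathcal E.$$

Since $s\le u/b$, inequality (1) gives a constant $\kappa$ with $\sum_xs(x)(\bar f(x)-\kappa)^2\le25n^2\mathcal E$. Adding $I$ completes the proof. ∎

The next lemma is the derandomized squaring of Rozenman and Vadhan [23]. Its proof is recalled in Appendix A.

**Lemma 2.** *Given $\lambda>0$, one can compute in time polynomial in $n\ell/\lambda$ a list of words $\tau_0,\dots,\tau_{D-1}$ in the generators and their inverses, with $D$ a power of two, that has the following property. For any permutations satisfying the inequality of Lemma 1, the operator $f\mapsto D^{-1}\sum_af\circ\tau_a$ has norm at most $\lambda$ on functions of mean zero.*

For $A\subseteq W$, let $d_A(v)$ be the fraction of indices $a$ with $\tau_av\in A$. By Lemma 2,

$$\sum_{v\in W}\big(d_A(v)-|A|/|W|\big)^2\le\lambda^2|W|.\tag{4}$$

The algorithm cannot evaluate a fictitious generator on $E$. It therefore **aborts whenever the evaluation of a word visits a base cell**, including at its first or last position. Let $L$ bound the lengths of the words. Since the generators are permutations, evaluating the whole list aborts for at most $D(L+1)|E|$ starting cells.

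### 1.3 Transport

Let $A,B\subseteq W$. The *transport* from $A\times[D]$ to $B\times[D]$ acts on a point $(v,a)$ as follows.

1. Compute the centre $o=\tau_a^{-1}v$ and the cells $\tau_0o,\dots,\tau_{D-1}o$.
2. Suppose $a$ is the $j$-th index with $\tau_ao\in A$. Let $a'$ be the $j$-th index with $\tau_{a'}o\in B$, and abort if there is none.
3. Return $(\tau_{a'}o,a')$.

Transport is a partial injection, and its inverse is the transport from $B$ to $A$. Naming an element by its position among the neighbours of a centre also occurs in the compression schemes of Trevisan, Vadhan and Zuckerman [25].

To lose few points we need $|A|\approx|B|$, so the scale must follow the unknown $Z_i$. We estimate each ratio $Z_i/Z_{i-1}$ around the current cell. We then round the estimate with a random offset, as Saks and Zhou do [24], so that almost all cells agree on it. For a power of two $R$ and an offset $\theta\in[R]$, put

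$$\operatorname{round}_\theta(z)=\lfloor nRz+\theta/R\rfloor/(nR).$$

```
function Pass(c, (v,a), θ)             // v is a cell of V(w_0, c)
  for i = 1 to m
    W ← V(u_i, c/(2n));  A ← V(w_{i-1}, c);  A' ← V(w_i, c)
    z_i ← d_{A'}(v) / d_A(v);  ρ_i ← round_θ(z_i)
    abort unless z_i is defined and 1/(2n) ≤ ρ_i ≤ 2n
    c ← ρ_i · c
    (v,a) ← transport of (v,a) from A to V(w_i, c), inside W
  return (v,a)
```

All the sets used at step $i$ lie in $W$, and none of them is ever listed. A pass uses no flips.

We write $c_0,\dots,c_m$ for the successive scales. For a fixed sequence $\rho=(\rho_i)$, let $\Phi_\rho$ be the composition of the transports. It is a partial injection, computable in both directions.

## 2 Analysis of the cost in random bits

### 2.1 A pass is almost a bijection

Let $\eta>0$ be smaller than a suitable absolute constant. Put $S=Z_0/c_0$, and assume $S\le2^{n/\eta}$. Then $\ell=\lceil5n^2/\eta\rceil$ is valid throughout any pass.

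We choose $1/R$, $\lambda$ and $\delta_1$, in this order, each comparable to a sufficiently large fixed power of $\eta/n$. Thus $R$, $D$, $L$ and the time of a pass are polynomial in $n/\eta$.

Call $\theta$ *good* if $\operatorname{round}_\theta$ is constant on the open interval of radius $1/(nR^2)$ around each ratio $Z_i/Z_{i-1}$ and around each reciprocal of such a ratio. Each of these numbers excludes at most two offsets. Hence at most a fraction $4n/R\le\eta$ of the offsets are bad.

Call a pass *faithful* if it does not abort and, for all $i$,

$$|z_i-Z_i/Z_{i-1}|\le1/(4n^3R^2).$$

For a good offset, every faithful pass finds the same *canonical* ratios $\rho_i=\operatorname{round}_\theta(Z_i/Z_{i-1})$, and hence the same scales.

The rounding losses in (2) are measured by

$$\varphi_i(S)=\sum_x\min\big(u_i(x)/|u_i|,\ 1/S\big).$$

For every $\delta$, splitting the sum according to a typical set gives

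$$\varphi_i(S)\le\delta+2^{h_\delta}/S.\tag{5}$$

**Lemma 3.** *Suppose that $\theta$ is good and $\varphi_i(S)\le\delta_1$ for all $i$. Then the pass is faithful from all but a fraction $\eta$ of the points of $V(w_0,c_0)\times[D]$. At the canonical scales, both $Z_i/c_i$ and $|V(w_i,c_i)|$ equal $(1\pm\eta)S$. These conclusions do not require $w_0$ to be supported on one state.*

*Proof.* Each ratio lies in $[1/n,n]$, so rounding changes it by a factor $1\pm1/R$. Hence $Z_i/c_i=(1+O(n/R))S$.

Consider step $i$ at the canonical scales. Write $u=u_i$, $b=c_{i-1}/(2n)$ and $B=V(w_i,c_i)$, and take $W,A,A'$ as in the algorithm.

Both $c_{i-1}$ and $c_i$ are at most $2|u|/S$. So for $A$, $A'$ and $B$, the sum subtracted in (2) is at most $2\delta_1|u|$. Each of their sizes is therefore at least $1-2n\delta_1$ times the upper bound in (2). This proves the assertion on sizes, and also gives

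$$|W|\le\frac{|u|}{b}\le4n^2\min(|A|,|A'|),\qquad |B|\ge\big(1-O(1/R+n\delta_1)\big)|A|.$$

Since $b\le|u|/S$, we also have $|E|\le\delta_1|u|/b\le4n^2\delta_1|A|$.

*The estimate.* By (4), outside a set of at most $2\lambda|W|$ cells, both $d_A(v)$ and $d_{A'}(v)$ are within $\sqrt\lambda$ of their means. These means are at least $1/(4n^2)$. For such a cell the error in $z_i$ is $O(n^3\sqrt\lambda+n^2\delta_1)$, which is small enough. At most $D(L+1)|E|$ cells cause an abort.

*The transport.* The points of $A\times[D]$ correspond bijectively to the pairs $(o,a)$ with $\tau_ao\in A$. At most $D^2(L+1)|E|$ of them abort on a base cell. By (4) and Cauchy–Schwarz, the number left without a partner is at most

$$D\sum_o\big(d_A(o)-d_B(o)\big)_+\le D(|A|-|B|)_++2\lambda D|W|.$$

So step $i$ fails on a fraction $O(1/R+n^2\lambda+n^2DL\delta_1)$ of $A\times[D]$. The preceding canonical transports are injective, and $|A|\le2|V(w_0,c_0)|$. Summing over at most $n$ steps proves the lemma. ∎

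Call an integer $k\le n/\eta$ *adequate* if $\varphi_i(2^k)\le\delta_1$ for all $i$. Take $c_0=Z_0/2^k$, so that $V(w_0,c_0)=\{x_0\}\times[2^k]$. Draw $r\in[2^k]$, $a\in[D]$ and $\theta\in[R]$ uniformly, and run a pass from $((x_0,r),a)$.

If $k$ is adequate and $\theta$ is good, the faithful passes have total probability at least $1-\eta$. By injectivity, they end at a cell of $x$ with probability at most

$$w(x)/(2^kc_m)\le(1+\eta)\pi(x).$$

Allowing for bad offsets, the final state is within total variation $3\eta$ of $\pi$. Moreover, $2^kc_m=(1\pm2\eta)Z$ with probability at least $1-2\eta$.

### 2.2 Finding the number of flips

It remains to find an adequate $k$ without knowing the width. Take a second list of words from Lemma 2, with accuracy $\lambda'$ a much larger power of $\eta/n$. A *checked pass* also evaluates this list from the current cell, inside $W$, at the beginning of each step. As before, it aborts on visiting a base cell.

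**Lemma 4.** *If $k$ is not adequate, a random checked pass completes with probability at most $3\eta$. There is a fixed power $\delta_2$ of $\eta/n$ such that, if $\varphi_i(2^k)\le\delta_2$ for all $i$, it completes with probability at least $1-3\eta$.*

*Proof.* For the second assertion, the proof of Lemma 3 gives $|E|\le4n^2\delta_2|A|$. The second list has polynomial total length, so a small enough $\delta_2$ makes the additional aborts have probability at most $\eta$.

For the first, let $i$ be the first step with $\varphi_i(2^k)>\delta_1$. Apply Lemma 3 to the preceding steps. Except with probability $2\eta$, the offset is good and the unchecked pass reaches step $i$ faithfully. Fix a good offset and keep the notation above. Each cell of $A$ is reached faithfully with probability at most $2^{-k}$, and $|W|\le4n^22^k$.

We show that base cells are frequent. Put $e=b|E|/|u|$, so that $|E|/|W|\ge e$. Let $t$ be the fraction of $|u|$ on the states with $u(x)<b$. Then $1-t\ge c_{i-1}|A|/|u|\ge1/(2n)$.

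Applying (1) to the indicator of these states gives $t(1-t)\le2n^2e$, hence $t\le4n^3e$. Since $b\ge|u|2^{-k}/(4n^2)$,

$$5n^3e\ \ge\ e+t\ =\ \frac1{|u|}\sum_x\min(u(x),b)\ \ge\ \frac{\delta_1}{4n^2}.$$

By (4) for the second list, at most $(\lambda'/e)^2|W|$ cells have no image in $E$ under that list. The probability of reaching one of them faithfully is at most $4n^2(20n^5\lambda'/\delta_1)^2\le\eta$. ∎

*Proof of Theorem 1.* Let $\delta\le\delta_2/2$ be a fixed power of $\eta/n$, and put $k_{\max}=n+\lceil\log(1/\delta)\rceil$. Choose $\eta$ to be a fixed power of $\varepsilon/n$ with $10\eta k_{\max}\le\varepsilon$.

Draw $a$ and $\theta$ once, and start with $r=0$. For $k=1,\dots,k_{\max}$, set $r\leftarrow2r+\mathrm{flip}()$ and run a checked pass. Stop at the first value $\hat k$ for which the pass completes. If there is none, return arbitrary values.

By Lemma 4, $\hat k$ is inadequate with probability at most $3\eta k_{\max}$. By (5) and Lemma 4, the loop continues beyond $\lceil h_\delta\rceil+\lceil\log(1/\delta)\rceil$ with probability at most $3\eta$.

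The stopping rule has biased $r$. To remove the bias, apply to $r$ a fresh random word of the first list. Here the vertical generators act by addition modulo $2^{\hat k}$, the other generators act trivially, and nothing aborts.

On the event $\hat k=k$, the variable $r$ has a sub-probability density at most $1$ with respect to the uniform law on $[2^k]$. By (3) and Lemma 2, the new density is within $\lambda$ of a constant in $L^1$. So, up to total variation $\lambda k_{\max}$, the new $r$ is uniform given $\hat k$.

Run one last pass from this $r$, with fresh $a$ and $\theta$. Return its state and the estimate $2^{\hat k}c_m$, or arbitrary values if it aborts. The errors add up to at most $10\eta k_{\max}\le\varepsilon$. The number of flips is $\hat k+O(\log(RD))$, whose expectation is as claimed. ∎

## 3 Recycling a rejected draw to attain exactness

**Theorem 2.** *There are an absolute constant $C$ and an algorithm with the following properties. It is given:*

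- *a schedule of size $n$;*
- *an integer $h$ with $h_\delta\le h\le n$, where $\delta=n^{-C}$;*
- *a rational $U$ of $O(n)$ bits with $Z\le U\le nZ$.*

*It returns a state distributed exactly as $\pi$, in expected polynomial time. Its expected number of flips is at most*

$$(2-Z/U)\,h+O(\log n).$$

The algorithm makes a first attempt, which succeeds with probability about $p=Z/U$. A rejected attempt has still measured the ratios $Z_i/Z_{i-1}$, and with these a second attempt almost always succeeds. A rarely used correction supplies the missing probability.

The correction is the delicate part. An event of probability $\beta$ that triggers $1/\beta$ trials of ordinary rejection still costs a whole trial on average. We first reduce the price of those trials.

### 3.1 Exact rejection at square-root cost

A *trial* is a randomized procedure that either fails or returns an outcome.

**Lemma 5.** *Let $t\ge4$ be a power of two and let $B\ge1$. Suppose a trial succeeds with probability at least $1/t$, and uses more than $jB$ flips with probability at most $2^{-j}$ for every $j\ge1$. Then its outcome conditioned on success can be sampled exactly with $O(\sqrt t\,B\log t)$ expected flips. This takes $O(t)$ executions of the trial on average, and additional expected time polynomial in $t$ and $B$.*

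*Proof.* Let $d=\lceil\sqrt t\rceil$, and let $T_d$ be the Chebyshev polynomial of degree $d$. As in Nisan and Szegedy's approximation of the OR function [19], put

$$\Psi(X)=\frac23\left(1-\frac{T_d\big((t-X)/(t-1)\big)}{T_d\big(t/(t-1)\big)}\right).$$

The denominator is at least $1+d^2/(t-1)\ge2$. Hence $1/3\le\Psi\le1$ on $[1,t]$. Also $\Psi(0)=0$, so $\psi(X)=\Psi(X)/X$ is a polynomial of degree $d-1$.

Run $t$ trials on $d$-wise independent bit streams. Each successive block of $\log t$ bits is obtained, for all streams at once, by evaluating a fresh random polynomial of degree less than $d$ at the points of $\mathbb F_t$. The longest stream read has expected length $O(B\log t)$. So the streams cost $O(dB\log t)$ expected flips.

Let $X$ be the number of successes. If $X\ge1$, then with probability $\Psi(X)$ return the outcome of a uniformly chosen successful trial. Otherwise start a fresh round.

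A round returns the outcome $\omega$ with probability

$$\sum_{i=1}^t\mathbb E\big[\mathbf 1\{\text{trial }i\text{ returns }\omega\}\,\psi(X)\big].$$

After expanding $\psi(X)$, every term involves at most $d$ trials. The value is therefore the same as for independent trials. In that case it is the probability of $\omega$ times a constant that does not depend on $\omega$. This proves exactness.

By pairwise independence, $\Pr[X\ge1]\ge\mathbb EX/(1+\mathbb EX)\ge1/2$. So each round returns an outcome with probability at least $1/6$. ∎

### 3.2 Two attempts

Let $\eta$ be a fixed negative power of $n$, to be chosen at the end. Take $\delta=n^{-C}\le\delta_1/(2n)$, and put

$$k=h+\lceil\log(1/\delta)\rceil,\qquad c_0=Z_0/2^k,\qquad c^*=U/2^k.$$

A *backward pass* is a pass along the reversed schedule, starting in $V(w,c^*)\times[D]$. From the reciprocals of its estimates, rounded with the same offset, it *proposes* a sequence $\rho$ of forward ratios.

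By (5), Lemma 3 applies forward with $S=2^k$ and backward with $S=p2^k$. Taking reciprocals multiplies the error of a faithful estimate by at most $2n^2$. So for a good offset, a faithful backward pass proposes the canonical sequence.

**First attempt.** Draw $y=(r,a,\theta)$ and run a forward pass. Accept its final state if both of the following hold:

- the final point lies in $V(w,c^*)\times[D]$;
- the backward pass from that point proposes the ratios that the forward pass used.

For each offset, good or bad, distinct accepted draws end at distinct points. Indeed, the final point determines $\rho$, and $\Phi_\rho$ is injective. We can also test whether a given point is reached by an accepted draw: compute the proposed $\rho$, invert $\Phi_\rho$, and rerun the attempt.

For a good offset, one of $V(w,c_m)$ and $V(w,c^*)$ contains the other, where $c_m$ is canonical. Their intersection has at least $(1-\eta)p2^k$ cells. Among the corresponding points, at most $2\eta2^kD$ are missed by faithful forward passes, and at most $2\eta2^kD$ have an unfaithful backward pass. Allowing for bad offsets,

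$$\Pr[\text{the first attempt is accepted}]\ge p-6\eta.\tag{6}$$

**Second attempt.** Put $\kappa(y)=U/(2^kc_m)$ if the forward pass completed, was not accepted, and this number is at most $2n$. Otherwise put $\kappa(y)=0$.

When $\kappa(y)>0$, draw a fresh pair $(r,a)$ and apply $\Phi_\rho$, with the ratios found by the first pass. Return the resulting state if it is defined.

A faithful first pass with a good offset has $U/(2^kc_m)\le(1+\eta)/p\le2n$. So the probability that neither attempt returns a state is at most $3\eta$.

### 3.3 Supplying the missing probability

Let $q(x)$ be the probability that the two attempts return $x$. We construct an unbiased estimator of $q(x)U/w(x)$ for states with $w(x)>0$.

A *random point over $x$ at scale $c$* is $((x,\lfloor\xi w(x)/c\rfloor),a)$, with $\xi$ uniform in $[0,1)$ and $a$ uniform in $[D]$. It can be drawn exactly with the Fast Dice Roller, since $w(x)/c$ is rational. Each cell of $x$ is obtained with probability $c/w(x)$. We define two indicators.

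- $I_1(x)=1$ if a random point over $x$ at scale $c^*$ is reached by an accepted first attempt, for a fresh random offset.
- $I_2(x,y)=1$ if $\kappa(y)>0$ and a random point over $x$ at scale $c_m$ lies in the image of $\Phi_\rho$. Here $c_m$ and $\rho$ are those of $y$.

Put $G(x,y)=I_1(x)+\kappa(y)I_2(x,y)$. By the injectivity of both attempts,

$$q(x)=\frac{w(x)}U\,\mathbb E\,G(x,y).\tag{7}$$

Let $X'\sim\pi$ be independent of $y$. The acceptance probability of the first attempt is $p\,\mathbb EI_1(X')$, so (6) gives $\Pr[I_1(X')=0]\le6n\eta$.

Next, fix a faithful $y$ with a good offset and $\kappa(y)>0$. The second attempt succeeds with probability $p\kappa(y)\,\mathbb EI_2(X',y)\ge1-\eta$, while $p\kappa(y)\le1+\eta$. Thus $\Pr[I_2(X',y)=0]\le2\eta$. Including the other draws $y$, we obtain

$$\Pr[G(X',y)=1+\kappa(y)]\ge1-8n\eta.\tag{8}$$

Note that $1+\kappa(y)$ is an upper bound on $G(x,y)$ for *every* state $x$.

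**The main stage.** With probability $\beta=200n^2\eta$, fail deliberately. Otherwise make the two attempts. The success probability $s$ of this stage satisfies $\beta\le1-s\le2\beta$.

If the main stage fails, we must return a state with probability proportional to $\pi(x)-(1-\beta)q(x)$. Let $Y$ be the indicator of success of an independent run of the main stage, and put

$$\Delta(x)=G(X',y)-Y\,G(x,y).$$

By (7), $(1-\beta)q(x)=s\,\pi(x)\,\mathbb EG(x,y)/\mathbb EG(X',y)$. Therefore

$$\pi(x)-(1-\beta)q(x)=\frac{\pi(x)\,\mathbb E\Delta(x)}{\mathbb EG(X',y)}.\tag{9}$$

We have $|\Delta(x)|\le3n$. A *sign trial* at $x$ computes $\Delta(x)$ and returns its sign with probability $|\Delta(x)|/(3n)$. Otherwise it fails. Let $P_+(x)$ and $P_-(x)$ be the probabilities of the two signs.

By (8), $P_-(x)\le8n\eta$. Considering the event $Y=0$ gives $P_+(x)\ge\beta/(6n)\ge32n\eta$. In particular $P_-(x)\le P_+(x)/4$ for every $x$, and the quantity (9) is positive.

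**The correction.** Repeat the following steps until a state is kept.

1. Draw $x\sim\pi$ conditioned on a sign trial at $x$ returning $+$.
2. Discard $x$ with probability $P_-(x)/P_+(x)$, and keep it otherwise.

The kept state has law proportional to $\pi(x)(P_+(x)-P_-(x))$. By (9), the whole algorithm is exact.

Step 1 is an instance of Lemma 5, with $t=O(1/(n\eta))$. For step 2, Lemma 5 samples a sign trial at $x$ conditioned on success. This gives a coin of bias $\alpha=P_-/(P_++P_-)\le1/5$.

We then use the Bernoulli factory of Nacu and Peres [17], in the implementation of [15]. From a coin of unknown bias $\alpha\le1/5$, it produces a coin of bias $2\alpha$ with a bounded expected number of tosses, fair flips and operations. Since

$$\frac{P_-}{P_+}=\frac\alpha{1-\alpha}=\sum_{j\ge1}2^{-j}(2\alpha)^j,$$

it suffices to draw $j$ with probability $2^{-j}$, and to discard $x$ if $j$ such coins all show heads. The correction thus calls Lemma 5 a bounded number of times on average.

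**The cost.** The trials need exact samples from $\pi$, which may now be expensive. We take them from the sampler of Appendix B. As shown there, the trials satisfy the tail condition of Lemma 5 with $B=n^{O(1)}\log(1/\eta)$, where the exponent does not depend on $\eta$.

The correction is run with probability at most $2\beta$. Its contribution to the expected number of flips is

$$O(\beta\sqrt t\,B\log t)=n^{O(1)}\sqrt\eta\,\log^2(1/\eta).$$

This is at most $1$ when $\eta$ is a sufficiently large fixed negative power of $n$.

Each attempt uses $h+O(\log n)$ flips. By (6), the second is made with probability at most $1-p+6\eta$. The deliberate failure costs at most two flips on average [16]. All expected running times are polynomial in $n/\eta$. This proves Theorem 2. ∎

## 4 Lower bounds

In this section, algorithms learn the weights only through queries. A query at $x$ reveals all the $w_i(x)$ and $u_i(x)$. Computation is free.

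Both bounds rest on one observation. Multiply all weights and envelopes by $K\ge1$ outside an arbitrary set of states. The result is again a schedule, with the constants in (1) and in the definition multiplied by at most $K$. A run that queries only inside the set does not notice the change.

**Theorem 3.** *Fix a schedule of size $n_0$ with target $\pi$, an integer $K\ge1$, and $0<\delta<1$. Suppose an algorithm makes at most $T$ queries and has total variation error at most $\varepsilon$ on every schedule of size $Kn_0$. Then on the fixed schedule, with probability at least $1-\varepsilon-1/(K\delta)$, it uses at least*

$$\log N_\delta(\pi)-\log(T+1)$$

*flips.*

*Proof.* Let $k$ be the largest integer strictly below this bound. We may assume $k\ge0$. Let $A$ be the set of states queried or returned by the runs with at most $k$ flips. Then $|A|\le2^k(T+1)<N_\delta(\pi)$, so $\pi(A)<1-\delta$.

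Multiply the weights outside $A$ by $K$. The new target gives $A$ probability at most $1/(K\delta)$. The short runs are unchanged and still return states of $A$. Their total probability is therefore at most $1/(K\delta)+\varepsilon$. ∎

*Remark.* Take $\nu$ independent bits of bias $1/3$, with $\delta=1/10$, $K=10\nu$ and $\varepsilon\le1/\nu$. A schedule frees the bits one at a time. By the central limit theorem, $\log N_\delta(\pi)=H+\Theta(\sqrt\nu)$, where $H$ is the entropy. So an algorithm as in Theorem 3, with polynomial $T$, needs $H+\Omega(\sqrt\nu)$ flips on average, even on this instance.

**Theorem 4.** *Let $\nu\ge2$, and let $p\in[1/\nu,1]$ be a rational with numerator and denominator at most $2^\nu$. Put $U=2^\nu/p$. Suppose an algorithm is exact, and makes at most $T\ge1$ queries on average, on every schedule of size $\nu^2$ on $\{0,1\}^\nu$ with $pU\le Z\le U$. Then on one such schedule, with uniform target and $Z=pU$, its expected number of flips is at least*

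$$(2-p)\nu-O(\log(\nu T)).$$

*Proof.* Let the moves flip single coordinates. Let $w_i=u_i$ be the indicator of the subcube in which the first $i$ coordinates are free. The target is uniform on $N=2^\nu$ states. By exactness, every terminating run uses at least $\nu$ flips.

Put $k=\lfloor2\nu-\log(2\nu^2T)\rfloor$. We may assume $k\ge\nu$. Call a run *cheap* if it uses at most $k$ flips and at most $\nu T$ queries.

The cheap runs that return a given state $x$ have total probability $q_x\le1/N$. So there are at most $2^k/N$ of them. Together with $x$, the states they query form a set $A_x$ of size at most $1+\nu T2^k/N\le N/\nu$.

Multiply the weights outside $A_x$ by $1/p$. The new partition function $Z'$ lies in $[pU,U]$ and is at least $(1-1/\nu)U$. The weight of $x$ and these cheap runs are unchanged. Exactness on the new schedule gives $q_x\le1/Z'$.

Summing over $x$, a run on the original schedule is cheap with probability at most $p/(1-1/\nu)\le p+2/\nu$. It makes more than $\nu T$ queries with probability at most $1/\nu$. The expected number of flips is therefore at least $\nu+(1-p-3/\nu)(k-\nu)$. ∎

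Taking $h=\nu$, we see that Theorem 2 is optimal on these instances up to its logarithmic term.

## 5 Applications

### 5.1 Rejection sampling and primes

**Corollary 1.** *Let $A\subseteq\{0,1\}^\nu$ have a polynomial-time membership test and density at least $\nu^{-O(1)}$. Given an integer $U$ with $|A|\le U\le2^\nu$, an exactly uniform element of $A$ can be drawn in expected polynomial time with $(2-|A|/U)\nu+O(\log\nu)$ expected flips. In particular, an exactly uniform prime below $2^\nu$ can be drawn in expected polynomial time with $\nu+O(\log\nu)$ expected flips.*

*Proof.* Append the indicator of $A$, with envelope $1$, to the subcube schedule of Theorem 4. Apply Theorem 2 with $h=\nu$.

Primality is decidable in polynomial time [1]. For $x\ge17$, the number of primes up to $x$ lies between $x/\ln x$ and $(x/\ln x)(1+3/(2\ln x))$ [22]. So we can take $|A|/U=1-O(1/\nu)$. ∎

The earlier economical prime generators of Fouque and Tibouchi [4] are only close to uniform.

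### 5.2 Heating from a ground state

Annealing usually starts at infinite temperature, where the entropy is largest. To save flips we go in the opposite direction.

Consider a family of subsets of a $\nu$-element set, with weights $w(x)=\prod_{e\in x}\mu_e$ for rational activities $\mu_e>0$. Let $b$ be the input length, $r$ the largest size of a member of the family, and $H$ the entropy of $\pi$.

**Corollary 2.** *Suppose the family consists of either*

- *(a) the bases of a matroid given by an independence oracle, with arbitrary positive activities; or*
- *(b) the matchings of any graph, with all activities at most $1$.*

*Then, in time polynomial in $b/\varepsilon$, one can sample $\pi$ within $\varepsilon$ and estimate $Z$ as in Theorem 1. The expected number of flips is at most $\log N_\delta(\pi)+O(\log(b/\varepsilon))$, with $\delta=(\varepsilon/b)^{O(1)}$. In case (a), and in case (b) with all activities equal to a fixed constant, this is at most*

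$$H+O\big(\sqrt r\,\log\nu\,\log(b/\varepsilon)\big).$$

*Proof.* Let the moves toggle one or two elements. In case (a), the basis-exchange walk has gap at least $1/r$ for all positive activities [2]. In case (b), the Jerrum–Sinclair chain has an inverse-polynomial gap, uniformly over activities at most $1$ [12]. So all the weights used as envelopes below mix.

Round each activity up to a power $(1+1/\nu)^{-a_e}$, with $a_e$ an integer. The resulting weight satisfies $w\le\tilde w\le3w$. Let $x_0$ maximize $\tilde w$. It is found greedily in case (a), and we take the empty matching in case (b). Put

$$F(x)=(\nu+1)\Big(\sum_{e\in x}a_e-\sum_{e\in x_0}a_e\Big)+|x\,\triangle\,x_0|.$$

This is an integer between $0$ and a polynomial bound $M$, and it vanishes only at $x_0$. Define

$$v_t(x)=\tilde w(x)\,(1-1/(2M))^{tF(x)},\qquad 0\le t\le t_0=2M\nu.$$

Up to a constant factor, each $v_t$ is a weight of the same type as $w$. Moreover $v_{t+1}\le v_t\le2v_{t+1}$, and $x_0$ carries at least half of $v_{t_0}$.

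Our schedule is the point mass $\tilde w(x_0)$ at $x_0$, followed by $v_{t_0},\dots,v_0,w$. Its envelopes are $v_{t_0},\dots,v_0,v_0$. It has polynomial size.

List the states in increasing order of $F$. Both $\tilde w$ and $v_t/\tilde w$ are nonincreasing along this list. So every initial segment has at least as large a share of $v_t$ as of $\tilde w$. Hence

$$N_\delta(v_t)\le N_\delta(\tilde w)\le N_{\delta/3}(\pi),$$

and Theorem 1 applies. The bound in terms of $H$ is proved in Appendix C. ∎

*Remark.* Ordinary cooling is also covered. Consider a system of $\nu$ binary spins with polynomially bounded energy. Suppose its Glauber dynamics has an inverse-polynomial gap at every temperature from infinity down to the target. Free the spins one at a time, and then cool. Theorem 1 gives an $\varepsilon$-approximate sample and an estimate of $Z$ from $\nu+O(\log(\nu/\varepsilon))$ expected flips in total.

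## 6 Conclusion

Along a rapidly mixing schedule, the random-bit cost of sampling is set by the size of the typical sets. The mixing time and the number of stages enter only logarithmically. When the width is known and the partition function is known within a polynomial factor, exactness multiplies the leading term by less than two, and this factor is sharp. The running times are large polynomials, and we make no claim of practical efficiency.

**Prospective future work.** Theorems 1 and 3 match only up to the exponent in $\delta$, and only when no stage is wider than the target. It would be useful to find such narrow schedules for the Ising model and for perfect matchings. Our toll is logarithmic, whereas that of the Fast Dice Roller is at most two flips. Finally, the lower bounds concern query algorithms. An algorithm tailored to an explicit Hamiltonian might come within a constant of the entropy.

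## A Constructing the list of words

We prove Lemma 2, following [10, 23]. Let $d=n+2\ell+2$ be the number of generators. List the generators and their inverses, and pad with empty words until the number of entries is a power of two in $[4d,8d)$. The average operator $M$ is positive semidefinite. On functions of mean zero, its norm is at most $1-1/(208n^2d)$.

Take an explicit expander on the indices of the list, with second singular value at most $\alpha$ and degree a power of two bounded by $\alpha^{-O(1)}$ [9]. Replace the list by the products $\tau_a\tau_b$ over its edges.

The normalized adjacency matrix of the expander is $1-\alpha$ times the averaging matrix, plus a matrix of norm at most $\alpha$. So the new operator is $(1-\alpha)M^2$ plus an operator of norm at most $\alpha$. A bound $\gamma$ on the norm becomes $(1-\alpha)\gamma^2+\alpha$.

While $\gamma>1/4$, take $\alpha=1/100$. This multiplies $1-\gamma$ by at least $1.2$, so $O(\log(nd))$ rounds suffice. Afterwards take $\alpha=\gamma^2$, which replaces $\gamma$ by $2\gamma^2$, until $\gamma\le\lambda$. The degrees in this second phase have product $\lambda^{-O(1)}$. Word lengths double in each round, and remain polynomial. ∎

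## B An exact sampler with polynomially many flips

This is the construction of [5]. At the start of the correction, repeat fresh forward passes until one completes. This finds a state in the support of $u=u_m$, at an expected cost of $O(k+\log(RD))$ flips.

By (1), the lazy Metropolis chain for $u$ has gap at least $1/(4n^2)$. Its positive stationary probabilities are at least $2^{-3n}$. Let $\omega=2^{-C'n}$. After $O(C'n^3)$ steps, its law $\pi'$ satisfies $(1-\omega)\pi'\le u/|u|$ pointwise.

With probability $1-\omega$, run the chain. Otherwise compute $(u/|u|-(1-\omega)\pi')/\omega$ exactly by matrix powering, and sample from it. The second branch takes time $2^{O(n)}$, with an exponent independent of $C'$. So the expected time is polynomial for a large constant $C'$.

Finally, accept the state $x$ with probability $w(x)/u(x)$, and otherwise repeat. Each repetition succeeds with probability at least $1/n$, and the accepted state has law $\pi$.

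Make each elementary draw with its Knuth–Yao tree. A tree with $K$ outcomes has fewer than $K$ internal nodes on each level. From any node it therefore ends within $\log K+j$ more flips, except with probability $2^{-j}$.

A trial of Section 3.3 consists of at most two calls to this sampler and a bounded number of further draws. Each further draw has at most $2^{n^{O(1)}\log(1/\eta)}$ outcomes. Hence, from any moment of its execution, the trial ends within $B=n^{O(1)}\log(1/\eta)$ more flips with probability at least $1/2$. This gives the tail condition of Lemma 5.

## C Typical sets and entropy

Put $J(x)=-\ln\pi(x)$. The set $\{J\le\mathbb EJ+t\}$ has at most $2^He^t$ elements. To complete Corollary 2, it therefore suffices to bound the upper tail of $J$.

**Matchings.** For a fixed common activity, $J$ is an affine function of the size of the matching. The matching polynomial has only real zeros [7], so this size is distributed as a sum of $r$ independent Bernoulli variables. Hoeffding's inequality [8] gives $\log N_\delta(\pi)\le H+O(\sqrt{r\log(1/\delta)})$.

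**Matroid bases.** We use the standard passage from a spectral gap to concentration [6]. The gap bound of [2] says that

$$\operatorname{Var}f\le r\,\mathbb E\operatorname{Var}(f\mid x\setminus\{e\}),$$

where $e$ is a uniformly chosen element of the basis $x\sim\pi$.

Given $x\setminus\{e\}$, there are at most $\nu$ completions, with conditional probabilities $q_j$. On them, $f=e^{sJ/2}$ is proportional to $q_j^{-s/2}$. For $0\le s\le\min(1/2,1/(2\ln\nu))$, the conditional variance of $f$, divided by its conditional second moment, is at most

$$\sum_jq_j(q_j^{-s/2}-1)^2\le\frac{s^2}4\sum_jq_j^{1-s}\ln^2q_j=O(s^2\ln^2\nu).$$

The last bound follows by splitting the sum at $q_j=\nu^{-4}$.

Write $\Lambda(s)=\mathbb Ee^{sJ}$, and take $s_0=c/(\sqrt r\ln\nu)$ with $c$ a small constant. For $s\le s_0$ we obtain

$$\Lambda(s)\le\frac{\Lambda(s/2)^2}{1-s^2/(2s_0^2)}.$$

Iterating gives

$$\Lambda(s_0)\le e^{s_0\mathbb EJ}\prod_{j\ge0}(1-4^{-j}/2)^{-2^j}\le e^{2+s_0\mathbb EJ}.$$

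Thus $\Pr[J>\mathbb EJ+t]\le e^{2-s_0t}$, and $\log N_\delta(\pi)\le H+O(\sqrt r\log\nu\log(1/\delta))$ for $\delta\le1/2$. ∎
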